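# The Gradient Projection Method with Exact Line Search Has at Most Two Limit Points for a Quadratic on a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact line search lets the gradient projection method take long steps, which the usual theory for convergence of the iterates does not cover. We determine how many limit points the method can have when the cost function is quadratic, possibly indefinite, and the constraint set is a polytope. For every starting guess, the even iterates and the odd iterates each converge R-linearly. The segment joining the two limits consists of stationary points of equal cost. The limits coincide if the cost is convex, or if one of them is an isolated or a nondegenerate stationary point. They are different for an explicit problem with ten variables, bounds, and a single linear equation. They are also different, for a relatively open set of starting guesses, in the continuous formulation of the bisection problem for a suitable graph.

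**Mathematics Subject Classifications.** 90C20, 90C52, 65K05.

**Key words.** gradient projection, graph partitioning, limit points, line search, quadratic programming.

## 1. Introduction

Let $\mathcal K\subset\mathbb R^n$ be a nonempty polytope (a bounded polyhedron), and let $\mathbf H$ be a symmetric matrix. Our subject is the quadratic program

$$\min_{\mathbf x\in\mathcal K} f(\mathbf x),\qquad f(\mathbf x)=\tfrac12\mathbf x^\top\mathbf H\mathbf x+\mathbf c^\top\mathbf x. \tag{1}$$

Write $\mathbf g(\mathbf x)=\mathbf H\mathbf x+\mathbf c$ and $\mathbf g_k=\mathbf g(\mathbf x_k)$, and let $P$ be the Euclidean projection onto $\mathcal K$. From $\mathbf x_0\in\mathcal K$, gradient projection with exact line search generates

$$\mathbf x_{k+1}=\mathbf x_k(s_k),\qquad \mathbf x_k(s)=P(\mathbf x_k-s\mathbf g_k),\qquad s_k\in\arg\min_{s\ge0}f(\mathbf x_k(s)). \tag{2}$$

The path $\mathbf x_k(\cdot)$ is bounded and has finitely many affine pieces, so the minimum is attained. Any minimizer may be chosen.

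Hager and Park [8] propose (2) for difficult problems because a long step can carry the iterate to a remote valley of the cost function. Their principal example is the graph partitioning program of [7],

$$\min\ (\mathbf 1-\mathbf x)^\top\mathbf A\mathbf x\quad\text{over}\quad \Delta(n,m)=\{\mathbf x\in[0,1]^n:\ \mathbf 1^\top\mathbf x=m\}, \tag{3}$$

where $\mathbf A$ is the identity plus the adjacency matrix of a graph. They show how to trace the path, and they prove that limit points are stationary (see also [12]). We ask whether the long steps ever stop. If they do not, among how many places can the iterates travel?

Existing results do not decide this. The error bound theory of Luo and Tseng [10, 11] and the Kurdyka–Łojasiewicz theory of Attouch, Bolte and Svaiter [1] give convergence of descent methods for (1). However, they need a decrease in cost proportional to $\|\mathbf x_{k+1}-\mathbf x_k\|^2$, which (2) does not guarantee. Xiu, Wang and Kong [13] prove convergence with exact stepsizes when the cost is convex, its gradient is Lipschitz, and the stepsizes are bounded. In the other direction, Bolte and Pauwels [3] construct smooth convex functions on which steepest descent with exact line search does not converge, and [2] does the same for the Frank–Wolfe method. Those functions are built by interpolating infinitely many level sets and are not quadratic.

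We show that for (1) the largest possible number of limit points is two. Sections 2 and 3 prove that the even and the odd iterates both converge, with no assumption of convexity, nondegeneracy, or bounded stepsizes. Section 4 gives a rational example with two different limits, and the Appendix transfers it to (3). The upper bound recalls the theorem of Goles and Olivos [6] that symmetric threshold networks have period at most two. As in that theory, we use a symmetric form evaluated at consecutive states. Here the states form a continuum, and the quantity that is nearly monotone is the length of the step.

## 2. Approach to the Stationary Set

Fix $L>0$ with $L\ge\|\mathbf H\|$, and let $r(\mathbf x)=\|\mathbf x-P(\mathbf x-\mathbf g(\mathbf x)/L)\|$ and $r_k=r(\mathbf x_k)$. If $\mathcal F$ is the smallest face of $\mathcal K$ containing $P(\mathbf z)$, then $\mathbf z-P(\mathbf z)$ is normal to $\mathcal K$ at every point of $\mathcal F$:

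$$(\mathbf z-P(\mathbf z))^\top(\mathbf y-\mathbf y')\le0\quad\text{for all }\mathbf y\in\mathcal K,\ \mathbf y'\in\mathcal F. \tag{4}$$

Let $\rho(s)=\|\mathbf x_k(s)-\mathbf x_k\|$. Adding two instances of (4) and applying the Schwarz inequality gives $(\rho(s)/s-\rho(t)/t)(\rho(s)-\rho(t))\le0$. This yields the standard facts (compare [4]) that $\rho(s)$ is nondecreasing and $\rho(s)/s$ is nonincreasing. In particular,

$$\|\mathbf x_{k+1}-\mathbf x_k\|\le\max\{1,Ls_k\}\,r_k. \tag{5}$$

Let $\mathcal X$ be the set of stationary points, that is, of $\mathbf p\in\mathcal K$ with $\mathbf g(\mathbf p)^\top(\mathbf y-\mathbf p)\ge0$ for all $\mathbf y\in\mathcal K$. It is the union, over the faces $\mathcal F$, of the polytopes

$$\{\mathbf p\in\mathcal F:\ \mathbf g(\mathbf p)^\top(\mathbf y-\mathbf y')\ge0\text{ for all vertices }\mathbf y\text{ of }\mathcal K\text{ and }\mathbf y'\text{ of }\mathcal F\}.$$

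We call these the *pieces* of $\mathcal X$. The identity $f(\mathbf q)-f(\mathbf p)=\frac12(\mathbf g(\mathbf p)+\mathbf g(\mathbf q))^\top(\mathbf q-\mathbf p)$ shows that $f$ is constant on each piece.

We use two published error bounds.

- **(E1)** There is a constant $C$ such that $\operatorname{dist}(\mathbf x,\mathcal X)\le Cr(\mathbf x)$ for all $\mathbf x\in\mathcal K$. Luo and Tseng [10] give this for small $r(\mathbf x)$, and boundedness of $\mathcal K$ removes that restriction.
- **(E2)** Given finitely many finite systems of linear equations and weak inequalities, there are $C,\epsilon_0>0$ with the following property. If $\mathbf x\in\mathcal K$ satisfies one of the systems to within $\epsilon\le\epsilon_0$, then that system has a solution in $\mathcal K$ within distance $C\epsilon$ of $\mathbf x$. For systems solvable in $\mathcal K$ this is Hoffman's bound [9]. Compactness excludes the other systems when $\epsilon_0$ is small.

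Let $f^*$ be the limit of the nonincreasing sequence $f(\mathbf x_k)$, and define

$$e_k=f(\mathbf x_k)-f^*,\qquad \mathcal S=\{\mathbf p\in\mathcal X:\ f(\mathbf p)=f^*\}.$$

Constants implied by $O(\cdot)$ are independent of $k$. The first lemma follows the argument of [11].

**LEMMA 1.** *The set $\mathcal S$ is nonempty, and there is $\theta\in(0,1)$ such that $e_k$, $r_k$ and $\operatorname{dist}(\mathbf x_k,\mathcal S)$ are all $O(\theta^k)$.*

*Proof.* The point $\mathbf x_k(1/L)$ minimizes over $\mathcal K$ the function

$$Q(\mathbf y)=f(\mathbf x_k)+\mathbf g_k^\top(\mathbf y-\mathbf x_k)+\tfrac L2\|\mathbf y-\mathbf x_k\|^2,$$

and $f(\mathbf y)\le Q(\mathbf y)\le f(\mathbf y)+L\|\mathbf y-\mathbf x_k\|^2$. Since $f(\mathbf x_{k+1})\le Q(\mathbf x_k(1/L))$, we obtain

$$\tfrac L2r_k^2\le e_k-e_{k+1},\qquad f(\mathbf x_{k+1})\le f(\mathbf y)+L\|\mathbf y-\mathbf x_k\|^2\quad(\mathbf y\in\mathcal K).$$

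Thus $r_k\to0$. Take for $\mathbf y$ a stationary point nearest to $\mathbf x_k$. By (E1), its cost tends to $f^*$. Since $f(\mathcal X)$ is finite, it lies in $\mathcal S$ for large $k$. Hence $e_{k+1}\le LC^2r_k^2\le2C^2(e_k-e_{k+1})$. So $e_k$ decays geometrically, and the other two estimates follow. □

We next introduce the form

$$\beta(\mathbf x,\mathbf y)=\mathbf x^\top\mathbf H\mathbf y+\mathbf c^\top(\mathbf x+\mathbf y)-2f^*.$$

It is symmetric and affine in each argument, and it satisfies

$$\beta(\mathbf x,\mathbf x)=2(f(\mathbf x)-f^*),\qquad \beta(\mathbf x,\mathbf y)-\beta(\mathbf x,\mathbf y')=\mathbf g(\mathbf x)^\top(\mathbf y-\mathbf y'). \tag{6}$$

Consequently,

$$\beta(\mathbf p,\mathbf y)=\mathbf g(\mathbf p)^\top(\mathbf y-\mathbf p)\ge0\quad\text{for all }\mathbf p\in\mathcal S,\ \mathbf y\in\mathcal K. \tag{7}$$

Let $\mathcal F_k$ be the smallest face containing $\mathbf x_k$, and set

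$$\mathcal T_k=\{\mathbf p\in\mathcal S:\ \beta(\mathbf p,\mathbf y)=0\text{ for all }\mathbf y\in\mathcal F_k\}.$$

It suffices to impose the equations at the vertices of $\mathcal F_k$. Thus $\mathcal T_k$ is a finite union of polytopes, one for each piece of $\mathcal S$, and only finitely many different sets $\mathcal T_k$ occur.

**LEMMA 2.** *For all large $k$, there exists $\mathbf p_k\in\mathcal F_k\cap\mathcal T_{k+1}$ with $\|\mathbf p_k-\mathbf x_k\|=O(\theta^k)$.*

*Proof.* Let $\Pi_{\mathcal F}$ denote orthogonal projection onto the subspace parallel to a face $\mathcal F$. We first show that

$$\|\Pi_{\mathcal F_{k+1}}\mathbf g_k\|\le Lr_k. \tag{8}$$

By (4), $s_k\Pi_{\mathcal F_{k+1}}\mathbf g_k=\Pi_{\mathcal F_{k+1}}(\mathbf x_k-\mathbf x_{k+1})$. So (5) gives (8) when $s_k\ge1/L$.

Suppose that $s_k<1/L$. Just to the right of $s_k$ the path is affine, so it lies in the relative interior of a single face $\mathcal G\supset\mathcal F_{k+1}$. By (4), its derivative there is $-\Pi_{\mathcal G}\mathbf g_k$. The optimality of $s_k$ implies $\mathbf g_{k+1}^\top\Pi_{\mathcal G}\mathbf g_k\le0$. With (5), this yields

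$$\|\Pi_{\mathcal G}\mathbf g_k\|^2\le(\mathbf g_k-\mathbf g_{k+1})^\top\Pi_{\mathcal G}\mathbf g_k\le Lr_k\|\Pi_{\mathcal G}\mathbf g_k\|,$$

and (8) holds again.

Since $\mathbf g_k^\top(\mathbf x_{k+1}-\mathbf x_k)\le0$, (6) gives $\beta(\mathbf x_k,\mathbf x_{k+1})\le2e_k$. By (7) and Lemma 1, $\beta(\mathbf x_k,\mathbf x_{k+1})\ge-O(\theta^k)$. Combining these bounds with (6) and (8), we have $|\beta(\mathbf x_k,\mathbf y)|=O(\theta^k)$ at every vertex $\mathbf y$ of $\mathcal F_{k+1}$. Also, $\mathbf x_k$ lies in $\mathcal F_k$ and within $O(\theta^k)$ of a piece of $\mathcal S$. Now (E2) supplies $\mathbf p_k$. □

## 3. Convergence of the Even and Odd Iterates

**THEOREM 1.** *Let $f$ be quadratic, let $\mathcal K$ be a nonempty polytope, and let $\{\mathbf x_k\}$ satisfy* (2). *Then there are $\mathbf p,\mathbf q\in\mathcal K$ and $\lambda\in(0,1)$ such that*

$$\|\mathbf x_{2k}-\mathbf p\|+\|\mathbf x_{2k+1}-\mathbf q\|=O(\lambda^k).$$

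*Every point of the segment $[\mathbf p,\mathbf q]$ is stationary and has cost $f^*$.*

The proof rests on an inequality in which the stepsize does not appear.

**LEMMA 3.** *If $\mathbf y\in\mathcal K$, $\beta(\mathbf x_k,\mathbf y)=0$, and $\mathbf y'\in\mathcal S\cap\mathcal F_{k+1}$, then*

$$(\mathbf x_{k+1}-\mathbf x_k)^\top(\mathbf y-\mathbf y')\ge0.$$

*In particular, this holds for every $\mathbf y\in\mathcal T_k$.*

*Proof.* By (4), (6), (7) and the symmetry of $\beta$,

$$(\mathbf x_k-\mathbf x_{k+1})^\top(\mathbf y-\mathbf y')\le s_k\mathbf g_k^\top(\mathbf y-\mathbf y')=-s_k\beta(\mathbf y',\mathbf x_k)\le0.\qquad\square$$

*Proof of Theorem 1.* For large $k$, put

$$\ell_k=\|\mathbf p_{k+1}-\mathbf p_k\|,\qquad d_k=\|\mathbf p_{k+1}-\mathbf p_{k-1}\|.$$

Apply Lemma 3 with $\mathbf y=\mathbf p_{k-1}\in\mathcal T_k$ and $\mathbf y'=\mathbf p_{k+1}$. By Lemma 2,

$$\ell_{k-1}^2=\ell_k^2+d_k^2+2(\mathbf p_{k+1}-\mathbf p_k)^\top(\mathbf p_{k-1}-\mathbf p_{k+1})\ge\ell_k^2+d_k^2-O(\theta^k).$$

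The errors are summable, so $\ell_k$ converges to a limit $\ell$, and

$$\sigma_k:=\sum_{j>k}d_j^2\le\ell_k^2-\ell^2+O(\theta^k). \tag{9}$$

In particular, $\omega_k:=d_k+d_{k-1}+\theta^k$ tends to zero. We will prove that

$$\ell_k^2\le\ell^2+O(\omega_k^2). \tag{10}$$

Let $\mathcal B_k=\mathcal F_{k+1}\cap\mathcal T_k$. The point $\mathbf p_{k+1}\in\mathcal F_{k+1}$ is at distance $d_k$ from $\mathbf p_{k-1}\in\mathcal T_k$. By (E2), for large $k$ there is $\mathbf b_k\in\mathcal B_k$ with $\|\mathbf b_k-\mathbf p_{k+1}\|=O(d_k)$. Set $\mathbf h_k=\mathbf b_k-\mathbf b_{k-1}$. Then any two of the vectors

$$\mathbf h_k,\qquad \mathbf p_{k+1}-\mathbf p_k,\qquad \mathbf x_{k+1}-\mathbf x_k,\qquad \mathbf x_{k-1}-\mathbf x_k \tag{11}$$

differ by $O(\omega_k)$.

Let $\mathcal V_k$ be the subspace parallel to the affine hull of $\mathcal B_k$. Lemma 3 applies to any two points of $\mathcal B_k$ in either order, so $\mathbf x_{k+1}-\mathbf x_k$ is orthogonal to $\mathcal V_k$. Likewise, $\mathbf x_{k-1}-\mathbf x_k$ is orthogonal to $\mathcal V_{k-1}$. By (11), the projections of $\mathbf h_k$ onto $\mathcal V_k$ and $\mathcal V_{k-1}$ are $O(\omega_k)$.

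The sum of the lengths of the projections onto two subspaces is a norm on the sum of those subspaces. Only finitely many pairs of subspaces occur, so the projection of $\mathbf h_k$ onto $\mathcal V_k+\mathcal V_{k-1}$ is also $O(\omega_k)$. The remaining component of $\mathbf h_k$ has length $D_k$, the distance between the affine hulls of $\mathcal B_k$ and $\mathcal B_{k-1}$. Since $\|\mathbf h_k\|\to\ell$, we have $D_k\to\ell$. But $D_k$ takes finitely many values, so $D_k=\ell$ for large $k$. Therefore

$$\|\mathbf h_k\|^2=\ell^2+O(\omega_k^2). \tag{12}$$

On the other hand, convexity of the squared norm gives

$$\|\mathbf h_k\|^2\ge\ell_k^2+2(\mathbf p_{k+1}-\mathbf p_k)^\top(\mathbf b_k-\mathbf p_{k+1})-2(\mathbf p_{k+1}-\mathbf p_k)^\top(\mathbf b_{k-1}-\mathbf p_k).$$

By (11), the last two terms equal

$$2(\mathbf x_{k+1}-\mathbf x_k)^\top(\mathbf b_k-\mathbf p_{k+1})+2(\mathbf x_k-\mathbf x_{k-1})^\top(\mathbf b_{k-1}-\mathbf p_k)+O(\omega_k^2).$$

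Both inner products here are nonnegative, by Lemma 3 at the indices $k$ and $k-1$. Together with (12), this proves (10).

Since $d_k^2+d_{k-1}^2=\sigma_{k-2}-\sigma_k$, (9) and (10) give $\sigma_k\le C(\sigma_{k-2}-\sigma_k+\theta^k)$ for some $C$. Equivalently,

$$\sigma_k\le\frac{C}{1+C}\,(\sigma_{k-2}+\theta^k).$$

Hence $\sigma_k$ and $d_k$ decay geometrically. By Lemma 2, so does $\|\mathbf x_{k+1}-\mathbf x_{k-1}\|$. This gives the limits $\mathbf p,\mathbf q\in\mathcal S$ and the rate.

For even $k$, the points $\mathbf p_{k-1}\in\mathcal T_k$ approach $\mathbf q$. The $\mathcal T_k$ come from a finite family of closed sets, so eventually $\mathbf q\in\mathcal T_k$. Thus

$$\beta(\mathbf q,\mathbf x_k)=0\quad\text{for all large even }k, \tag{13}$$

and in the limit $\beta(\mathbf p,\mathbf q)=0$. For $\mathbf z\in[\mathbf p,\mathbf q]$, it follows that $\beta(\mathbf z,\mathbf z)=0$ and $\beta(\mathbf z,\cdot)\ge0$ on $\mathcal K$. By (6), $\mathbf z\in\mathcal S$. □

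A stationary point $\mathbf q$ is *nondegenerate* if the minimizers of $\mathbf g(\mathbf q)^\top\mathbf y$ over $\mathbf y\in\mathcal K$ form the smallest face containing $\mathbf q$. For a polytope, this is Dunn's condition [5] that $-\mathbf g(\mathbf q)$ lie in the relative interior of the normal cone.

**COROLLARY 1.** *In the setting of Theorem 1, the whole sequence converges R-linearly if any one of the following holds:*

- (a) *$f$ is convex on $\mathcal K$;*
- (b) *some limit point is nondegenerate;*
- (c) *some limit point is an isolated stationary point;*
- (d) *$\liminf s_k^{1/k}\le1$.*

*Proof.* Suppose that $\mathbf p\ne\mathbf q$. Theorem 1 rules out (c), while (5) and Lemma 1 rule out (d).

If $\beta(\mathbf p,\mathbf x_k)=0$ for infinitely many even $k$, then Lemma 3 with $\mathbf y=\mathbf p$ and $\mathbf y'=\mathbf p_{k+1}$ gives $-\|\mathbf p-\mathbf q\|^2\ge0$ in the limit, which is false. Hence, for all large even $k$,

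$$\mathbf g(\mathbf p)^\top(\mathbf x_k-\mathbf q)=\beta(\mathbf p,\mathbf x_k)>0=\beta(\mathbf q,\mathbf x_k)=\mathbf g(\mathbf q)^\top(\mathbf x_k-\mathbf q). \tag{14}$$

Since $f$ is constant on $[\mathbf p,\mathbf q]$, we have $(\mathbf p-\mathbf q)^\top\mathbf H(\mathbf p-\mathbf q)=0$. In case (a), $\mathbf H$ is positive semidefinite on the subspace parallel to $\mathcal K$. So $\mathbf H(\mathbf p-\mathbf q)$ is orthogonal to this subspace, contradicting (14).

In case (b), we may shift the index so that $\mathbf q$ is nondegenerate. By (13), $\mathbf x_k$ lies in the smallest face containing $\mathbf q$. The nonnegative affine function $\beta(\mathbf p,\cdot)$ vanishes at $\mathbf q$, and hence on that whole face. This also contradicts (14). □

*Remark 1.* Apart from the bound $f(\mathbf x_{k+1})\le f(\mathbf x_k(1/L))$, exactness was used only to prove (8) for short steps. If the stepsizes are bounded away from zero, (4) and (5) give (8) with another constant. Theorem 1 and Corollary 1 therefore hold for all stepsizes that are bounded away from zero and do at least as well as $1/L$.

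## 4. An Example with Two Limits

Let $[a]=\min\{1,\max\{0,a\}\}$. By the optimality conditions (see [8, Section 3]), the projection of $\mathbf z$ onto $\Delta(n,m)$ has components $[z_i+\eta]$. Here the *shift* $\eta$ is any number for which these components sum to $m$.

Take $\mathcal K=\Delta(10,4)$, with variables

$$\mathbf x=(u_0,u_1,v_0,v_1,y_0,\bar y_0,y_1,\bar y_1,w,\bar w).$$

Define the affine functions

$$Y_i=\tfrac12(y_i+1-\bar y_i),\qquad W=\tfrac12(w+1-\bar w),\qquad R=W-2Y_0-2Y_1.$$

With $\gamma=13/50$, let

$$f=v_0(1+2u_0-u_1)+v_1(1+2u_1-u_0)+\gamma(R^2+Y_0^2+Y_1^2). \tag{15}$$

This has the form (1) up to a constant. Each of the three terms is nonnegative on the unit cube, and $f$ vanishes at the vertices

$$\mathbf p=(1,0,0,0,0,1,0,1,0,1),\qquad \mathbf q=(0,1,0,0,0,1,0,1,0,1).$$

The permutation $\mathbf J$ that exchanges the subscripts 0 and 1 preserves $f$ and $\mathcal K$, and $\mathbf J\mathbf p=\mathbf q$.

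For parameters satisfying

$$0<\epsilon\le10^{-2},\qquad 0<\delta\le\epsilon^2/100, \tag{16}$$

put $Y=\epsilon(1-\delta)$ and $V=\epsilon(2-\frac6{13}\delta)$, and define the feasible point

$$\mathbf z(\epsilon,\delta)=\left(1,\ 0,\ \delta,\ 0,\ Y+\delta,\ 1-Y+\delta,\ 0,\ 1,\ V-\tfrac32\delta,\ 1-V-\tfrac32\delta\right).$$

**THEOREM 2.** *Let $\epsilon_k=10^{-2}(4/5)^k$ and $\delta_k=10^{-6}(3/5)^k$. Apply* (2) *to the cost* (15) *on $\Delta(10,4)$, starting from $\mathbf x_0=\mathbf z(\epsilon_0,\delta_0)$. Then every line search has a unique minimizer, and*

$$s_k=\frac1{\delta_k}-\frac35,\qquad \mathbf x_k=\mathbf J^k\mathbf z(\epsilon_k,\delta_k).$$

*Thus the even and odd iterates converge to the distinct global minimizers $\mathbf p$ and $\mathbf q$.*

The idea is that the small variable $v_0$ pushes $u_0$ down twice as fast as it pushes $u_1$ up. The linear equation passes part of the surplus to $v_1$, which makes the cost large until the exchange is complete. A small amount remains in $v_1$ and drives the return trip. The sum of squares makes the long step better than every short one.

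*Proof.* Assume (16), and put $\epsilon^+=\frac45\epsilon$ and $\delta^+=\frac35\delta$. Since $\frac35<(\frac45)^2$, these parameters again satisfy (16). Write $t=s\delta$ and $t^*=1-\delta^+$. By symmetry, it suffices to show that the path from $\mathbf z(\epsilon,\delta)$ has its unique minimum at $t^*$, where it equals $\mathbf J\mathbf z(\epsilon^+,\delta^+)$.

At $\mathbf z(\epsilon,\delta)$ we have $Y_0=Y$, $Y_1=0$ and $R=\frac{20}{13}\epsilon\delta$, so $f\le3\delta+\gamma\epsilon^2$. Therefore

$$f^+:=f(\mathbf z(\epsilon^+,\delta^+))\le1.8\,\delta+0.1664\,\epsilon^2<0.19\,\epsilon^2. \tag{17}$$

With $G=\gamma(Y-\frac{40}{13}\epsilon\delta)>\epsilon/4$, the gradient at $\mathbf z(\epsilon,\delta)$ is

$$\left(2\delta,\ -\delta,\ 3,\ 0,\ G,\ -G,\ -\tfrac45\epsilon\delta,\ \tfrac45\epsilon\delta,\ \tfrac25\epsilon\delta,\ -\tfrac25\epsilon\delta\right).$$

Set $\alpha_0=Y-Gt/\delta$, $\alpha_1=\frac45\epsilon t$ and $\alpha_2=V-\frac25\epsilon t$. The path is given by

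$$\begin{aligned}
u_0&=[1-2t+\eta], & u_1&=[t+\eta],\\
v_0&=[\delta-3t/\delta+\eta], & v_1&=[\eta],\\
y_0&=[\alpha_0+\delta+\eta], & \bar y_0&=1-[\alpha_0-\delta-\eta],\\
y_1&=[\alpha_1+\eta], & \bar y_1&=1-[\alpha_1-\eta],\\
w&=[\alpha_2-\tfrac32\delta+\eta],\quad & \bar w&=1-[\alpha_2+\tfrac32\delta-\eta].
\end{aligned} \tag{18}$$

We divide the half-line $t\ge0$ into four intervals.

*Case 1: $t^*-\epsilon\le t\le3$.* Let $\tau=\max\{t^*-t,0\}$, and try $\eta=\delta^++\tau/6$. Then $0<\eta\le\epsilon/5$, $\alpha_0<-1$, and $\alpha_1,\alpha_2\in[0.7\epsilon,2.4\epsilon]$. Hence

$$u_0=v_0=y_0=0,\qquad \bar y_0=1,\qquad u_1=1-\tfrac56\tau,$$

and the other five variables lie strictly between their bounds. The components sum to $4-\frac56\tau+5\eta-3\delta=4$, so this $\eta$ is a valid shift.

At $t=t^*$ we have $\eta=\delta^+$ and

$$\alpha_1=\epsilon^+(1-\delta^+),\qquad \alpha_2=\epsilon\left(\tfrac85-\tfrac{72}{325}\delta\right)=\epsilon^+\left(2-\tfrac6{13}\delta^+\right),\qquad \eta-\tfrac32\delta=-\tfrac32\delta^+.$$

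So the path passes through $\mathbf J\mathbf z(\epsilon^+,\delta^+)$ at $t^*$.

Throughout Case 1,

$$f=\eta\left(3-\tfrac53\tau\right)+\gamma\phi(t),\qquad \phi(t)=(V-2\epsilon t)^2+\left(\tfrac45\epsilon t\right)^2.$$

The function $\phi$ is convex, and $\phi'(t^*)=\epsilon^2(\frac{32}{25}t^*-\frac{192}{65}\delta)$ lies between $\epsilon^2$ and $2\epsilon^2$. For $t>t^*$ the first term of $f$ is constant, so $f>f^+$. For $t<t^*$,

$$f-f^+\ge\tau\left(\tfrac12-\tfrac53\eta-2\gamma\epsilon^2\right)>0.$$

*Case 2: $t\ge3$.* For either sign of $\eta$,

$$Y_1=\tfrac12([\alpha_1+\eta]+[\alpha_1-\eta])\ge\tfrac12[\alpha_1]\ge1.2\,\epsilon.$$

By (17), $f\ge\gamma Y_1^2>f^+$.

*Case 3: $\epsilon\le t\le t^*-\epsilon$.* For any $t\in[0,1]$, evaluate (18) at $\eta=0$. The first row sums to $1-\min\{t,1-t\}$. The other rows sum to at most $\delta$, $1+2\delta$, $1$ and $1-3\delta$, respectively. The total is therefore at most $4-\min\{t,1-t\}$. Since the total is nondecreasing in $\eta$ with Lipschitz constant 10, the shift satisfies

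$$\eta\ge\tfrac1{10}\min\{t,1-t\}\quad\text{for }0<t<1. \tag{19}$$

In the present range, this gives

$$f\ge2u_1v_1\ge\tfrac15\,t\min\{t,1-t\}\ge\epsilon^2/5>f^+. \tag{20}$$

*Case 4: $0\le t\le\epsilon$.* By (19), $\eta\ge0$ (at $t=0$ take $\eta=0$). From (18), $u_1\ge v_1$ and $2Y_1\le2\alpha_1+v_1$. Also $W\ge\alpha_2$, because $[a+b]+[a-b]\ge2a$ for every $b$ when $0\le a\le\frac12$. Hence

$$R+2Y_0+v_1=W-2Y_1+v_1\ge V-2\epsilon t\ge1.97\,\epsilon.$$

The Schwarz inequality now yields

$$f\ge2v_1^2+\gamma(R^2+Y_0^2)\ge\frac{(1.97\,\epsilon)^2}{\frac12+5/\gamma}>0.19\,\epsilon^2>f^+.\qquad\square$$

*Remark 2.* By (20), the cost is at least $1/20$ at $t=\frac12$. Although $f(\mathbf x_k)\to0$ geometrically, every line search crosses a ridge of at least this fixed height.

## 5. Conclusions

For a quadratic on a polytope, an exact line search cannot move between separate components of the stationary set forever. Either the iterates converge, or they alternate between the two ends of a segment of stationary points. In both cases the even and odd iterates converge R-linearly.

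The second alternative requires a nonconvex cost, two degenerate limits, and stepsizes that grow at least geometrically. It does occur with bounds and a single linear equation. In that event a stopping test based on $\|\mathbf x_{k+1}-\mathbf x_k\|$ is never satisfied for a small tolerance. A test based on $r_k$ is always satisfied eventually, by Lemma 1.

Our example uses the linear equation in an essential way. We do not know whether two limits can occur when the only constraints are bounds.

## 6. Appendix: Two Limits for the Graph Partitioning Problem

The vertices of $\Delta(n,n/2)$ represent the bisections of a graph with $n$ nodes.

**THEOREM 3.** *There exist a graph with an even number $n$ of nodes, two distinct bisections, and a nonempty relatively open set $\mathcal O\subset\Delta(n,n/2)$ with the following property. If* (2) *is applied to* (3) *with $m=n/2$ and any starting guess in $\mathcal O$, then the even iterates converge to one bisection and the odd iterates converge to the other.*

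The set $\mathcal O$ arises because its points all have the same first iterate. We do not claim that the later iterates are stable under perturbation, or that the two bisections are optimal.

**LEMMA A1.** *Let $\mathbf x\in\Delta(n,m)$ and $\mathbf g\in\mathbb R^n$. Append zeros and ones to $\mathbf x$, and increase $m$ by the number of ones. Append to $\mathbf g$ components that are at least $\|\mathbf g\|_\infty$ for the zeros and at most $-\|\mathbf g\|_\infty$ for the ones. Along the enlarged projection path, the new variables are constant and the old variables follow $P(\mathbf x-s\mathbf g)$.*

*Proof.* The sum of the $[x_i-sg_i+\eta]$ is at least $m$ for $\eta=s\|\mathbf g\|_\infty$ and at most $m$ for $\eta=-s\|\mathbf g\|_\infty$. So the original problem has a shift with $|\eta|\le s\|\mathbf g\|_\infty$. This shift leaves the new variables at their bounds. □

The next lemma lets the example start from a vertex. Below, $f$, $\mathbf p$ and $\mathbf x_k$ are as in Theorem 2.

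**LEMMA A2.** *There is a rational quadratic $f_1$ on $\Delta(12,5)$ for which the iterates following the vertex $\mathbf a=(\mathbf p,1,0)$ are $(\mathbf x_k,0,1)$, $k=0,1,\ldots$.*

*Proof.* Let $\mathbf d=\mathbf x_0-\mathbf p$, so that $\|\mathbf d\|_1<0.07$. Define

$$f_1(\mathbf x,\xi,\bar\xi)=f(\mathbf x)+\tfrac12(\xi+1-\bar\xi)\,\psi(\mathbf x),\qquad \psi(\mathbf x)=20-10\,\mathbf d^\top(\mathbf x-\mathbf p)-3v_0.$$

On the unit cube, $\psi>16$. The gradient of $f_1$ at $\mathbf a$ is $10(-\mathbf d,1,-1)$. With $t=10s$, the path for $t\le4$ is $(\mathbf p+t\mathbf d,[1-t],[t])$.

We have $f(\mathbf p+t\mathbf d)=c_1t+c_2t^2$, where $c_1,c_2>0$ and $c_1+c_2=f(\mathbf x_0)<\epsilon_0^2$. So $f_1$ is strictly increasing on $[1,4]$. For $t<1$,

$$f_1-f(\mathbf x_0)\ge(1-t)(16-2\epsilon_0^2)>0.$$

For $t\ge4$, the argument of Case 2 gives $Y_0\ge2\epsilon_0(1-\delta_0)$, and hence $f_1\ge\gamma Y_0^2>\epsilon_0^2$. Thus the line search selects $t=1$, which is the point $(\mathbf x_0,0,1)$.

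At $(\mathbf x_k,0,1)$, the gradient is $(\mathbf g_k,\psi/2,-\psi/2)$ with $\|\mathbf g_k\|_\infty=3$. By Lemma A1, the last two variables remain fixed, and Theorem 2 applies. □

*Proof of Theorem 3.* We add one more pair of variables, encode the resulting problem in a graph, and then perturb the starting guess.

*The extra pair.* Choose an integer $M$ exceeding twice the maximum of $\|\nabla f_1\|_\infty$ on the unit cube. On $\Delta(14,6)$, define

$$f_2(\mathbf y,\xi,\bar\xi)=f_1(\mathbf y)+\tfrac M2(\xi+1-\bar\xi)\,(1+2\|\mathbf y-\mathbf a\|_1).$$

Here $\|\mathbf y-\mathbf a\|_1$ stands for the affine function with which it agrees on the cube.

At $(\mathbf a,1,0)$, the last two gradient components are $M/2$ and $-M/2$. The others exceed $M$ in magnitude and hold their variables at the bounds. By Lemma A1, the path is the segment to $(\mathbf a,0,1)$, along which the cost strictly decreases. From there on, Lemma A1 fixes the last pair, and the iterates are those of Lemma A2.

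*The graph.* For $\mathbf x\in\mathbb R^{14}$, let $\boldsymbol\zeta=(2\mathbf x-\mathbf 1,1,1)\in\mathbb R^{16}$. Since $f_2$ is rational, there are $\kappa>0$ and a symmetric matrix $\mathbf B$ with even integer entries such that

$$\kappa f_2(\mathbf x)=\text{constant}-\boldsymbol\zeta^\top\mathbf B\boldsymbol\zeta.$$

The last two diagonal entries of $\mathbf B$ affect only the constant. Choose them so large that, for all $\mathbf x\in[0,1]^{14}$, the last two components of $\mathbf B\boldsymbol\zeta$ exceed the magnitudes of the first fourteen.

Let $D>\max|b_{ij}|$ be odd, and put $N=2D$. The nodes are the pairs $(i,\nu)$ with $1\le i\le16$ and $\nu\in\mathbb Z_N$. Those with a given $i$ form *block* $i$. The entry of $\mathbf A$ for $(i,\nu)$ and $(j,\nu')$ is 1 if the cyclic distance between $\nu$ and $\nu'$ is less than $(D+b_{ij})/2$, and it is 0 otherwise. Then $\mathbf A$ is symmetric with unit diagonal, so it defines a graph. Its $(i,j)$ block has row sums $D+b_{ij}$.

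Lift $\mathbf x\in\Delta(14,6)$ to $\mathbf X\in\Delta(16N,8N)$ by assigning $x_i$ to block $i$ and 1 to the last two blocks. With $\mathbf Z=2\mathbf X-\mathbf 1$, the cost in (3) is

$$\Phi(\mathbf X)=\tfrac14(\mathbf 1^\top\mathbf A\mathbf 1-\mathbf Z^\top\mathbf A\mathbf Z),$$

and its gradient is $-\mathbf A\mathbf Z$. Since $\mathbf 1^\top\boldsymbol\zeta=0$, the gradient at a lifted point equals $-(\mathbf B\boldsymbol\zeta)_i$ on block $i$. For $i\le14$, this is $\frac\kappa4\,\partial f_2/\partial x_i$. Also, $\Phi=\text{constant}+\frac{N\kappa}4f_2$ at lifted points. By Lemma A1, the last two blocks remain fixed. Hence the paths and iterates for (3) from a lifted point are the lifts of those for $f_2$.

*The open set.* Let $\mathbf X'$ and $\mathbf X''$ be the lifts of $(\mathbf a,1,0)$ and $(\mathbf a,0,1)$. It remains to show that every feasible $\mathbf X$ near $\mathbf X'$ has $\mathbf X''$ as its next iterate.

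At both $\mathbf X'$ and $\mathbf X''$, the gradient is $\mu=\kappa M/8$ on block 13 and $-\mu$ on block 14. At $\mathbf X'$, all other components exceed $2\mu$ in magnitude and hold their variables at the bounds.

Let $\mathcal G$ be the face on which the variables outside blocks 13 and 14 agree with $\mathbf X''$. For $\mathbf U\in\mathcal G$,

$$\nabla\Phi(\mathbf X'')^\top(\mathbf U-\mathbf X'')=\mu\|\mathbf U-\mathbf X''\|_1.$$

So $\mathbf X''$ is the unique minimizer of $\Phi$ on $\mathcal G\cap\mathcal N$, for some open ball $\mathcal N$ centered at $\mathbf X''$. The path from $\mathbf X'$ reaches $\mathbf X''$ at $s=1/\mu$. Choose $\bar s\in(0,1/\mu)$ so that this path lies in $\mathcal N$ for $s\ge\bar s$.

As $\mathbf X\to\mathbf X'$, the path from $\mathbf X$ converges uniformly on $[0,2/\mu]$ to the path from $\mathbf X'$, because $P$ is nonexpansive. For $\mathbf X$ close enough to $\mathbf X'$, its path has the following properties:

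1. For $s\le\bar s$, its cost exceeds $\Phi(\mathbf X'')$, by uniform convergence.
2. For $\bar s\le s\le2/\mu$, it lies in $\mathcal G\cap\mathcal N$. Membership in $\mathcal N$ follows from uniform convergence. For $\mathcal G$, every $\eta$ with $|\eta|\le\frac32s\mu$ places the variables outside blocks 13 and 14 at their values in $\mathbf X''$. The sum over those two blocks is at least $N$ at $\eta=\frac32s\mu$ and at most $N$ at $\eta=-\frac32s\mu$. So a valid shift lies in this range.
3. For $s\ge2/\mu$, it equals $\mathbf X''$, with shift zero.

Every exact line search from $\mathbf X$ therefore returns $\mathbf X''$. The subsequent iterates are the lifts of $(\mathbf x_k,0,1,0,1)$, and Theorem 2 gives the two limits. □
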